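# GENERALIZATION FIRST: A SHORT PROOF THAT WEIGHT DECAY COMPRESSES NETWORKS IN GROUP-OPERATION TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ReLU network trained with weight decay on part of a group's multiplication table can predict the rest. A recent theorem makes this precise for every near-minimizer of the regularized objective. Given $n=\Theta(Q^{2-\beta})$ products in a suitable group of order $Q$, with $0\le\beta<1/8$, all of the network's predictions can be reproduced with $O(Q^{7/8}/\log Q)$ neurons per layer, and its held-out error is $O(Q^{\beta-1/8})$. The known proof compresses the trained network and then counts compressed networks. We give a shorter proof that runs in the opposite direction. One margin bound shows that the errors are sparse on every subtable, and a small network for the group law can then be patched to make exactly those errors. We obtain the full theorem, with the same weight-decay interval, objective tolerance, and logarithmic factors. The argument treats all depths together, improves the held-out error to $O(Q^{-1/6})$, and also covers nonabelian groups with one hidden layer.

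## 1 INTRODUCTION

A partially observed multiplication table has many completions, and a wide network can represent all of them. Weight decay is expected to favor the completion given by the group law. The paper *Compression Selects Structure* [2] proves a strong form of this expectation. Its main result, Theorem 4.1 together with the extension to sparse sampling in Theorem 4.2, applies to every parameter whose regularized objective is close to the minimum. Such a parameter has small held-out error. It also has small *effective gate complexity* (EGC): few neurons suffice to reproduce its predictions, including the wrong ones.

The proof in [2] is long because it compresses first. It approximates the trained network by sampling neurons layer by layer, controls the approximation along rows and columns, and builds a grid of scores for every subtable. It then repairs the approximation and counts sign patterns of polynomials. One hidden layer is treated separately, through atomic-norm duality and a uniform concentration estimate on label fibers. The group families and width ranges use three different constructions of the target.

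Is it necessary to approximate the trained network at all? If that network generalizes, then the group law is already a good approximation to its predictions, and the group law has a small realization.

**Main Contributions.** We prove the theorem along these lines (Theorem 4.1). The main new step is a covering estimate, Lemma B.1: after a few operands are discarded, the scores of $Q^{3/8}$ classes can be covered at essentially the price of one scalar network. It gives a margin bound on all subtables at once (Theorem 3.1). This bound replaces the neuron sampling, the local grids, the sign counting, and the separate shallow proof. We also replace the three target constructions by one, Lemma C.2, which needs only one nonlinear layer.

Three elementary arguments are taken from [2] and reproved here: the bound on output rows (Lemma D.1), the comparison with a target network on a subtable (Lemma D.2), and the patching of a sparse set (Lemma E.1). No result of [2] is assumed. The outside tools are textbook inequalities, stated in Appendix A. We do not revisit the other results of [2], such as its shallow compression window.

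**Related Works.** We know of no proof of the theorem other than that of [2]. The closest independent result is due to Gu et al. [8], who show that minimum-norm interpolators of a shallow ReLU model with embeddings generalize on abelian groups at fixed sampling density. They also use sampled neurons and sign patterns. Mohamadi et al. [11] treat quadratic networks on modular addition.

Margin bounds from sup-norm covers go back to Bartlett [4]. The passage from Rademacher or Gaussian averages to such covers through the fat-shattering lemma [1] follows Srebro et al. [14]. Viewing a multi-output predictor as a function of input–class pairs follows [10, 13]. Our bound for scalar networks is the layer-peeling argument of [12, 7], and sorting coordinates into blocks is a device from compressed sensing [6].

## 2 PROBLEM SETUP

Let $G$ be a group of order $Q\ge3$, and put $X=G\times G$ and $\ell=\log Q$. An input $x=(a,b)$ has label $y(x)=ab$ and is identified with the pair of one-hot vectors $(e_a,e_b)\in\mathbb R^{2Q}$. The training set $S$ is a uniformly random $n$-element subset of $X$, where $1\le n<Q^2$. We write $\alpha=n/Q^2$.

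### 2.1 NETWORKS AND EGC

An architecture $\mathcal A$ has depth $D=L+1\ge2$ and hidden widths $k_1,\dots,k_L$. With $\sigma(t)=\max\{t,0\}$, a parameter $\theta=(W_i,b_i)_{i\le D}$ computes

$$h_0=x,\qquad h_i=\sigma(W_ih_{i-1}+b_i)\quad(1\le i\le L),\qquad F_\theta=W_Dh_L+b_D.$$

The architecture specifies whether $b_D$ is free or zero. We write $w_c$ for the row of $W_D$ belonging to class $c\in G$, and $\|\theta\|$ for the Euclidean norm of all weights and biases. The prediction $B_\theta(x)$ is the class of largest score, with a fixed rule for ties.

EGC budgets are defined in [2, Section 2.2] as follows. Take any parameter in $\mathcal A$ with prediction map $B$. One may eliminate neurons whose responses on $X$ equal an affine function of the input plus a linear combination of earlier retained responses. Suppose that $t_i$ neurons remain in layer $i$, and that the input-affine part of the centered scores has coefficient rank $t_0$. Then the budget $(t_0,\dots,t_L)$ is *attainable* for $B$.

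We only eliminate neurons that are identically zero. The input-affine part is then the constant coming from $b_D$. Consequently, a realization of $B$ in $\mathcal A$ with at most $t$ nonzero neurons per layer gives an attainable budget with $t_0\le1$ and $t_1,\dots,t_L\le t$.

### 2.2 ERRORS, MARGINS, AND RECTANGLES

The held-out error $\mathrm{err}_{\mathrm{out}}(B)$ is the fraction of $X\setminus S$ on which $B\ne y$. For a score map $F$, the inputs of margin at most $\gamma$ form the set

$$A_\gamma(F)=\Big\{x:\ F_{y(x)}(x)-\max_{c\ne y(x)}F_c(x)\le\gamma\Big\}.$$

Every error of $B_\theta$ lies in $A_0(F_\theta)$. A *rectangle* is a nonempty set $R=U\times V\subseteq X$, and its *size* is $v=|U|+|V|$.

## 3 WHY SMALL OUTPUT ROWS FORCE GENERALIZATION

The following bound compares the errors in a rectangle with the small training margins in the same rectangle. It uses neither the group law nor the training objective.

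**Theorem 3.1** (Margin bound on all rectangles)**.** *Fix $1\le q\le Q$ and $s>0$. With probability at least $1-Q^{-4}$, every depth-$D$ network of any widths with $\|\theta\|\le q$ and $\max_c\|w_c\|\le s$ satisfies, on every rectangle $R$ of size $v$,*

$$|A_0(F_\theta)\cap R|\le\frac2\alpha|A_1(F_\theta)\cap R\cap S|+Q^{3/4}v+\frac{C\ell^2}{\alpha}\Big(q^{2L}s^2+q^{2D}Q^{-3/8}+Q\Big).\tag{3.1}$$

*The constant $C$ depends only on $D$.*

Appendix B gives the proof. We discard the at most $Q^{3/4}$ operands with unusually long embeddings, sort the classes by $\|w_c\|$, and cut them into blocks of about $Q^{3/8}$. The cost of covering a block is governed by its longest row. The first block contributes $q^{2L}s^2$, and all the others together contribute $q^{2D}Q^{-3/8}$. In our application $q^{2D}$ is about $Q^2$, so this saving is what makes the bound nontrivial.

## 4 FROM NEAR-OPTIMALITY TO EXACT COMPRESSION

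### 4.1 THE GUARANTEE

For $M\ge2$, start with the finite abelian, symmetric, and alternating groups, and the groups $G_0\rtimes P$ with $G_0$ finite abelian and $|P|\le M$. Let $\mathscr G(M)$ be their closure under direct products and permutation wreath products. Dihedral groups and the lattice symmetry groups of [2] have the form $G_0\rtimes P$, so $\mathscr G(M)$ contains the class $\mathscr G_{\mathrm{ML}}(M)$ considered there. Put $\rho=1$ if $G$ is abelian and $\rho=1+5/D$ otherwise.

The cross-entropy loss, regularized objective, and objective gap are

$$\mathcal L_S(F)=\frac1n\sum_{x\in S}\log\Big(1+\sum_{c\ne y(x)}e^{F_c(x)-F_{y(x)}(x)}\Big),$$

$$J(\theta)=\mathcal L_S(F_\theta)+\frac\lambda2\|\theta\|^2,\qquad\Delta(\theta)=J(\theta)-\min_{\mathcal A}J.$$

**Theorem 4.1** (Compression and generalization of all near-minimizers)**.** *Fix $D,M\ge2$, $C_{\mathrm w}\ge1$, $0<\alpha_0<1$, $0\le\beta<1/8$, and $0<\omega<1/8-\beta+1/(8D)$. There are a constant $C$ depending only on these numbers and a constant $C_M$ depending only on $M$ with the following property. Let $G\in\mathscr G(M)$, let $n=\lfloor\alpha_0Q^{2-\beta}\rfloor\ge1$, and put*

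$$\lambda_0=Q^{-1/4-15/(8D)}\ell^{-(2+\rho-3/D)}.$$

*With probability at least $1-Q^{-3}$, simultaneously for all architectures with $\min_ik_i\ge C_M\ell$ and $\max_ik_i\le C_{\mathrm w}\min_ik_i$, and all $\lambda$ and $\theta$ with*

$$\lambda_0Q^{-\omega}\le\lambda\le\lambda_0,\qquad\Delta(\theta)\le n\lambda Q^{2/D-9/4}\ell^{-\rho(D-1)-4},\tag{4.1}$$

*the map $B_\theta$ has an attainable EGC budget in its own architecture with*

$$t_0\le1,\qquad\max_{1\le i\le L}t_i\le C\,\frac{Q^{7/8}}{\log Q},\tag{4.2}$$

*and*

$$\mathrm{err}_{\mathrm{out}}(B_\theta)\le CQ^{-1/6}.\tag{4.3}$$

*For abelian groups, neither constant depends on $M$.*

This contains Theorem 4.2 of [2]. That theorem has the same conditions (4.1) and budget (4.2), the larger error bound $CQ^{\beta-1/8}+C\log(1/\delta)/n$, and failure probability $\delta+Q^{-3}+Q^{-4}$. It also assumes that $Q$ is large and that $D\ge3$ for nonabelian groups. Theorem 4.1 of [2] is the case $\beta=0$, $\lambda=\lambda_0$. The improved rate is consistent with the lower bound in [2, Corollary E.6], which concerns all interpolating maps within a budget rather than near-minimizers.

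### 4.2 OUTLINE OF THE ARGUMENT

Appendix C constructs a narrow network of small norm that computes the group law on a given rectangle and vanishes elsewhere. Near-optimality is then used three times. Comparison with this network on the whole table bounds $\|\theta\|$ and the training loss. Strong convexity in the last layer bounds the output rows. At this point Theorem 3.1 with $R=X$ already gives (4.3).

The third use is local. If a rectangle contained many small training margins, adding the target network for that rectangle would lower the objective by more than $\Delta(\theta)$. In a wide architecture, Theorem 3.1 therefore leaves only $O(vQ^{7/8}/\ell)$ errors in each rectangle of size $v$. Such an error set is a union of $O(Q^{7/8}/\ell)$ graphs of partial functions, and each graph can be patched with six neurons. A narrow architecture satisfies (4.2) as it stands. Appendices D and E give these steps in full.

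## 5 CONCLUSION

For near-minimizers of the weight-decay objective, exact compression follows from a local form of generalization. The compressed network consists of the group law and a list of mistakes, and it uses none of the trained weights. The restrictions on $\beta$, $\omega$, and the objective gap each make one contribution to (3.1) at most the square of the neuron budget, up to a constant.

## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. The proofs have not been refereed or formally verified.

## A Standard Estimates

**Sampling.** A binomial or hypergeometric variable $Z$ with mean $\mu>0$ satisfies [9, Section 2.1]

$$\Pr(Z\le\mu/2)\le e^{-\mu/8},\qquad\Pr(|Z-\mu|\ge t)\le2e^{-t^2/(3\mu)}\quad(0\le t\le\mu).\tag{A.1}$$

**Gaussian averages.** Let $g$ be a standard Gaussian vector in $\mathbb R^N$, let $t\in\mathbb R^N$, and let $\mathcal U\subset\mathbb R^N$ be bounded and contain $0$. The Sudakov–Fernique inequality [15, Section 7.2] gives the contraction bound

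$$\mathbb E\sup_{u\in\mathcal U}\Big|\sum_ig_it_i\sigma(u_i)\Big|\le2\,\mathbb E\sup_{u\in\mathcal U}\sum_ig_it_iu_i.\tag{A.2}$$

If $f_1,\dots,f_p$ are $\tau$-Lipschitz functions, Gaussian concentration [5, Theorem 5.5 and Section 2.5] gives

$$\mathbb E\max_jf_j(g)\le\max_j\mathbb Ef_j(g)+\tau\sqrt{2\log p}.\tag{A.3}$$

**Covers.** A function class $\mathcal F$ *$\gamma$-shatters* points $p_1,\dots,p_N$ if there are levels $s_i$ such that, for every $\epsilon\in\{\pm1\}^N$, some $f\in\mathcal F$ has $\epsilon_i(f(p_i)-s_i)\ge\gamma$ for all $i$. Suppose that $\mathcal F$ maps a finite set $\Omega$ into $[-B,B]$, that $0<\varepsilon\le B$, and that every $\varepsilon/4$-shattered set has at most $d$ points, where $d\ge1$. By [1], in the form of [3, Theorem 12.8], $\mathcal F$ has a sup-norm $\varepsilon$-cover $\mathcal N$ with

$$\log|\mathcal N|\le Cd\log^2(2|\Omega|B/\varepsilon),\tag{A.4}$$

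where $C$ is absolute.

**Network norms.** We also evaluate networks at the input $0$. If $\|\theta\|\le q$ and $q\ge1$, induction on $i$ gives, with $h_D=F_\theta$,

$$\|h_i(0)\|\le iq^i,\qquad\|h_i(x)-h_i(0)\|\le q^{i-1}\|W_1x\|\qquad(1\le i\le D).\tag{A.5}$$

For any matrix $W$ with $2Q$ columns and any $x\in X$, the vector $Wx$ is a sum of two columns. Hence, if $Y\subseteq X$ has at most $t$ points in each row and each column of the table,

$$\sum_{x\in Y}\|Wx\|^2\le2t\|W\|_F^2.\tag{A.6}$$

## B Covering Blocks of Classes

In this appendix, constants depend only on $D$. Let $\Psi$ be the set of maps $\psi(x)=h_L(x)-h_L(0)$ arising from networks of arbitrary widths with $\|(W_i,b_i)\|_F\le1$ for all $i\le L$.

**Lemma B.1** (Covering one block)**.** *Let $H,K\ge1$, and let $Y\subseteq X$ and $\mathcal C\subseteq G$ be nonempty, with $|\mathcal C|\le H$. Consider all functions $(x,c)\mapsto\langle w_c,\psi(x)\rangle$ on $Y\times\mathcal C$ for which*

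$$\psi\in\Psi,\qquad\max_{x\in Y}\|\psi(x)\|\le2/H,\qquad\max_{c\in\mathcal C}\|w_c\|^2\le K.$$

*They have a sup-norm $1/8$-cover of logarithmic size at most $CK\log^2(KQ)$.*

*Proof.* The functions are bounded by $2\sqrt K$. By (A.4), it suffices to show that any $1/32$-shattered points $(x_i,c_i)_{i\le N}$ have $N\le CK$. Let $g_1,\dots,g_N$ be independent standard Gaussians. Choosing the shattering signs to be the signs of the $g_i$ gives

$$\mathbb E\sup_{w,\psi}\sum_ig_i\langle w_{c_i},\psi(x_i)\rangle\ge\frac{N}{32}\sqrt{2/\pi}.\tag{B.1}$$

We bound the left side by $C\sqrt{NK}$.

*One neuron and one direction.* Let $\Phi$ be the set of scalar-valued members of $\Psi$. For a unit vector $t\in\mathbb R^N$, put $\Gamma_j=\mathbb E\sup\|\sum_ig_it_ih_j(x_i)\|$, the supremum being over the networks defining $\Psi$. Then $\Gamma_0\le\sqrt2$. The squared row norms of $(W_j,b_j)$ sum to at most one. Homogeneity of $\sigma$ and (A.2) therefore give

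$$\Gamma_j\le\mathbb E\sup_{h_{j-1},\ \|(u,u_0)\|\le1}\Big|\sum_ig_it_i\,\sigma\big(\langle u,h_{j-1}(x_i)\rangle+u_0\big)\Big|\le2(\Gamma_{j-1}+1).$$

The same bounds hold with every $x_i$ replaced by $0$. Thus

$$\mathbb E\sup_{\phi\in\Phi}\sum_ig_it_i\phi(x_i)\le C.\tag{B.2}$$

*One neuron and all directions.* Let $N_c$ count the indices with $c_i=c$, and remove from $\mathcal C$ the classes with $N_c=0$. For a scalar function $\phi$, define a vector $Z(\phi)\in\mathbb R^{\mathcal C}$ and a seminorm by

$$Z_c(\phi)=\frac1{\sqrt{N_c}}\sum_{i:\,c_i=c}g_i\phi(x_i),\qquad|\phi|_*^2=\sum_i\frac{\phi(x_i)^2}{N_{c_i}}.$$

Let $\Phi_*=\{\phi\in\Phi:|\phi|_*^2\le1/H\}$ and $Z^*=\sup_{\phi\in\Phi_*}\|Z(\phi)\|$.

Fix a unit vector $u\in\mathbb R^{\mathcal C}$. The variable $\sup_{\phi\in\Phi_*}\langle u,Z(\phi)\rangle$ has mean at most $C$, by (B.2) with $t_i=u_{c_i}/\sqrt{N_{c_i}}$. It is $H^{-1/2}$-Lipschitz in $g$, because $\sum_it_i^2\phi(x_i)^2\le|\phi|_*^2$. The unit sphere of $\mathbb R^{\mathcal C}$ has a $1/2$-net of at most $5^H$ points, and $Z^*$ is at most twice the maximum of these variables over the net. By (A.3),

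$$\mathbb EZ^*\le2\big(C+\sqrt{2\log5}\big).$$

*All neurons.* Take an admissible $\psi$. Let $a_j$ be the norm of row $j$ of $(W_L,b_L)$, and put $r_j=(a_j^2+H|\psi_j|_*^2)^{1/2}$. By homogeneity, $\psi_j=r_j\phi_j$ with $\phi_j\in\Phi_*$. Moreover,

$$\sum_jr_j^2\le1+H\sum_i\frac{\|\psi(x_i)\|^2}{N_{c_i}}\le1+H\cdot|\mathcal C|\cdot\frac4{H^2}\le5.$$

Two applications of Cauchy–Schwarz give

$$\sum_ig_i\langle w_{c_i},\psi(x_i)\rangle=\sum_jr_j\sum_c\sqrt{N_c}\,w_{cj}Z_c(\phi_j)\le Z^*\Big(5\sum_cN_c\|w_c\|^2\Big)^{1/2}\le Z^*\sqrt{5NK}.$$

Comparison with (B.1) yields $N\le CK$. □

*Proof of Theorem 3.1.* Put $H=\lfloor Q^{3/8}\rfloor$, and let $F=F_\theta$ be a network as in the theorem. At most $H^2$ columns of $W_1$ have norm greater than $q/H$. Let $Y$ be the rectangle of inputs that use none of these columns. Every rectangle $R$ of size $v$ then has $|R\setminus Y|\le Q^{3/4}v$.

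Dividing each $W_i$ by $q$ and each $b_i$ by $q^i$ shows that $\psi=q^{-L}(h_L-h_L(0))$ belongs to $\Psi$. By (A.5), $\|\psi\|\le2/H$ on $Y$. Also,

$$F_c(x)=F_c(0)+\langle q^Lw_c,\psi(x)\rangle.$$

Sort the classes by decreasing $\|w_c\|$ and cut the list into blocks $\mathcal C_1,\mathcal C_2,\dots$ of length $H$, the last possibly shorter. Put $K_j=1+\lfloor q^{2L}\max_{c\in\mathcal C_j}\|w_c\|^2\rfloor$. For $j\ge2$, the maximum of $\|w_c\|^2$ on $\mathcal C_j$ is at most its average on $\mathcal C_{j-1}$. Hence

$$\sum_jK_j\le Q+q^{2L}(s^2+q^2/H).$$

Record $Y$, the order of the classes, the integers $K_j\le2Q^{2D}$, and each $F_c(0)\in[-DQ^D,DQ^D]$ rounded to the nearest multiple of $1/4$. There are at most $e^{CQ\ell}$ records. For each record, take the product over the blocks of the covers from Lemma B.1. We obtain a family $\mathcal N$ of score maps $\widehat F$, each defined on a rectangle, with

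$$\log|\mathcal N|\le C\ell^2\big(q^{2L}s^2+q^{2D}Q^{-3/8}+Q\big).$$

The family does not depend on $S$. Every $F$ is within $1/4$, in each coordinate, of some $\widehat F\in\mathcal N$ defined on its rectangle $Y$. Their margins differ by at most $1/2$, so

$$A_0(F)\cap Y\subseteq A_{1/2}(\widehat F)\subseteq A_1(F).\tag{B.3}$$

There are at most $4^Q|\mathcal N|$ sets of the form $A=A_{1/2}(\widehat F)\cap R$. Put $t=\log(4^QQ^4|\mathcal N|)$. By (A.1), each such set violates $\alpha|A|\le2|A\cap S|+8t$ with probability at most $e^{-t}$. A union bound, (B.3), and the bound on $|R\setminus Y|$ give (3.1). □

## C One Target Construction for All the Groups

### C.1 Codes on a torus

Let $\mathbb T=\mathbb R/\mathbb Z$, and write $|t|_{\mathbb T}$ for the distance from $t$ to zero. A *code of dimension $d$* is a map $z:G\to\mathbb T^d$ such that, for each $a\in G$, there are a coordinate permutation $P_a$ and a vector $t_a\in\mathbb T^d$ with

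$$z(ab)=P_az(b)+t_a\qquad(b\in G).\tag{C.1}$$

It *separates* $g$ and $g'$ if $|z_j(g)-z_j(g')|_{\mathbb T}\ge1/6$ for some $j$. These codes are a variant of the affine orbits in [2, Appendix J], with constant separation built in.

**Lemma C.1** (Short codes)**.** *An abelian group $G$ has a list of $N=\lceil48\log|G|\rceil$ one-dimensional codes such that each pair of distinct elements is separated by at least $N/6$ of them. Every $G\in\mathscr G(M)$ has a single code of dimension $O_M(\log|G|)$ that separates all such pairs.*

*Proof.* The trivial group has the empty code, so we consider nontrivial groups.

*Abelian groups.* A character $\chi:G\to\mathbb T$ is a code. For uniformly random $\chi$ and $g\ne g'$, orthogonality gives $\mathbb E\cos2\pi(\chi(g)-\chi(g'))=0$. The cosine exceeds $1/2$ when $\chi$ fails to separate the pair, so $\chi$ separates it with probability at least $1/3$. By (A.1), fewer than $N/6$ of $N$ independent characters separate it with probability at most $e^{-N/24}\le|G|^{-2}$. A union bound proves the first claim. Concatenating the characters gives a single code, which is a homomorphism.

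*Symmetric and alternating groups.* Choose distinct words $u(1),\dots,u(r)$ in $\{0,1/2\}^{\lceil\log_2r\rceil}$. For a permutation $g$ of $r$ letters, put $z(g)=(u(g^{-1}(i)))_{i\le r}$. Left multiplication permutes the words, and the dimension is $O(r\log r)=O(\log|G|)$.

*The groups $G_0\rtimes P$.* Write the law as $(u,p)(u',p')=(u+pu',pp')$, and let $z_0$ be the homomorphic code of $G_0$. Put

$$z(u,p)=\big((z_0(s^{-1}u))_{s\in P},\ \tfrac12e_p\big).$$

The identity $z_0(s^{-1}(u+pu'))=z_0(s^{-1}u)+z_0((p^{-1}s)^{-1}u')$ verifies (C.1). This code separates all pairs and has dimension at most $M(\dim z_0+1)$.

*Products.* For a wreath product $G_1^t\rtimes G_2$, concatenate the codes of the $t+1$ components. Left multiplication permutes the first $t$ components and then multiplies each component on the left, so (C.1) holds. The dimension $td_1+d_2$ adds in the same way as $\log|G|=t\log|G_1|+\log|G_2|$, so the implied constant does not grow. Direct products are the case $t=1$. □

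### C.2 From codes to networks

A *target network for $R$* is a depth-$D$ network $T_R$ with zero output bias that has margin at least one on $R$ and output zero off $R$. We denote its parameter by $\vartheta_R$.

**Lemma C.2** (Realizing codes)**.** *Let $z^1,\dots,z^N$ be codes of dimension $d$, repetitions allowed, such that each pair of distinct elements is separated by at least $N/6$ of them. Every rectangle $R$ of size $v$ has a target network with biases only in the first layer, widths at most $109Nd$, and*

$$\|\vartheta_R\|^{2D}\le C_D\,Q^{1+48/N}\,v\,N^{D-2}d^4.\tag{C.2}$$

*Proof.* *Random trapezoids.* For $0\le\xi\le1$, let $\tau_\xi(t)=\min\{\xi,\sigma(2-18|t|_{\mathbb T})\}$. This function equals $\xi$ for $|t|_{\mathbb T}\le1/18$ and vanishes for $|t|_{\mathbb T}\ge1/9$. With independent uniform heights $\xi_{rjp}\in[0,1]$, define $\zeta:G\to[0,9d]^N$ by

$$\zeta_r(g)=\sum_{j=1}^d\sum_{p=0}^8\tau_{\xi_{rjp}}\big(z^r_j(g)-p/9\big).$$

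Suppose that $z^r$ separates $g$ and $g'$ in coordinate $j$. Some center $p/9$ is within $1/18$ of $z_j^r(g)$, and hence at least $1/9$ from $z_j^r(g')$. Then $\zeta_r(g)-\zeta_r(g')$ is $\xi_{rjp}$ plus an independent variable, so it has density at most one.

Each pair has $N'=\lceil N/6\rceil$ such coordinates $r$, and they are independent. A ball of radius $\varepsilon\sqrt{N'}$ in $\mathbb R^{N'}$ has volume at most $(5\varepsilon)^{N'}$, which is at most $Q^{-2}$ for $\varepsilon=Q^{-12/N}/5$. By a union bound over pairs, we can fix the heights so that

$$\|\zeta(g)-\zeta(g')\|^2\ge\gamma:=NQ^{-24/N}/150\qquad(g\ne g').$$

The following scores therefore have margin at least one:

$$\frac{2\langle\zeta(c),\zeta(ab)\rangle-\|\zeta(c)\|^2}{\gamma}=\frac{\|\zeta(ab)\|^2-\|\zeta(c)-\zeta(ab)\|^2}{\gamma}.\tag{C.3}$$

*The first layer.* Apply (C.1) and index the sum by the coordinates of $z^r(b)$. This writes $\zeta_r(ab)$ as a sum of $9d$ terms $\tau_{\xi(a)}(z_i^r(b)-u(a))$, in each of which $i$ is fixed and the height and center depend only on $a$. Represent $z_i^r(b)$ and $u(a)$ in $[0,1)$. For $|t|<1$,

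$$\tau_\xi(t)=\sum_{s\in\{18t-18,\ 18t,\ 18t+18\}}\big[\sigma(s+2)-\sigma(s+2-\xi)-\sigma(s-2+\xi)+\sigma(s-2)\big].$$

Thus $\zeta_r(ab)$ is a sum, with fixed signs, of $108d$ neurons $\sigma(f(a)+f'(b))$ with $|f|,|f'|\le40$. For each $r$, add $d$ neurons $\sigma(1)$, which also have this form. To restrict to $R=U\times V$, use the masking device of [2, Lemma G.1] and replace every neuron by

$$\sigma\big(\mathbf 1_U(a)(f(a)+40)+\mathbf 1_V(b)(f'(b)+40)-80\big).$$

Its value is unchanged on $R$ and zero elsewhere. The first layer has squared norm $O(vNd)$, including biases.

*The remaining layers.* A matrix $\Sigma$ sums these neurons into the $2N$ nonnegative values $\zeta_1(ab),\dots,\zeta_N(ab),d,\dots,d$ on $R$. Its rows have disjoint supports, each with $O(d)$ entries $\pm1$. Hence $\|\Sigma\|_F^2=O(Nd)$ and $\|\Sigma\|_{\mathrm{op}}^2=O(d)$. The readout with weights $2\zeta_r(c)/\gamma$ and $-\zeta_r(c)^2/(\gamma d)$ produces (C.3). Its squared norm is $O(QNd^2/\gamma^2)=O(Q^{1+48/N}d^2/N)$.

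If $D=2$, multiply the readout by $\Sigma$ and use the operator norm bound. If $D\ge3$, use $\Sigma$ as the second layer and follow it by $D-3$ identity layers, each of squared norm $2N$. In both cases the product of the squared layer norms is $O_D(Q^{1+48/N}vN^{D-2}d^4)$. Rescaling the layers by positive factors with product one makes their norms equal without changing the output. This gives (C.2). □

**Corollary C.3** (Two choices of $N$)**.** *Let $G\in\mathscr G(M)$. The following hold with $C$ depending only on $D,M$ and $C_M$ only on $M$. For abelian $G$, neither depends on $M$.*

*(a) Every rectangle of size $v$ has a target network of width at most $C\ell^2$ with $\|\vartheta_R\|^2\le C(Qv)^{1/D}\ell^{\rho-2/D}$.*

*(b) The whole table has a target network of width at most $C_M\ell$ with $\|\vartheta_X\|^2\le CQ^{2/D+1/(25D)}\ell^{4/D}$.*

*Proof.* For (a), take $N=\lceil48\ell\rceil$, so that $Q^{48/N}\le e$. For abelian $G$, use the one-dimensional codes of Lemma C.1. Otherwise use $N$ copies of the single code. The factor $N^{D-2}d^4$ is $O(\ell^{D-2})$ in the first case and $O(\ell^{D+2})$ in the second, hence $O(\ell^{\rho D-2})$ in both. For (b), use $N=1200$ copies of the single code. □

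## D Two Consequences of Near-Optimality

The arguments here follow [2, Appendices G.4–G.6]. Constants depend only on $D$.

### D.1 The output rows are short

Let $n_c$ be the number of training inputs with label $c$. If $\alpha Q\ge18\ell$, then (A.1) shows that, with probability at least $1-2Q^{-5}$,

$$|n_c-\alpha Q|\le\sqrt{18\alpha Q\ell}\le\alpha Q\qquad(c\in G).\tag{D.1}$$

**Lemma D.1** (Output rows)**.** *If (D.1) holds, $q\ge1$, and $\|\theta\|\le q$, then*

$$\max_c\|w_c\|^2\le C\Big(\frac{q^{2L}\ell}{\lambda^2nQ}+\frac{\Delta(\theta)}\lambda\Big).$$

*Proof.* Let $h=h_L$, with a coordinate $1$ appended if the output bias is free. With the hidden layers fixed, $J$ is $\lambda$-strongly convex in the last layer. That layer is therefore within Frobenius distance $\sqrt{2\Delta(\theta)/\lambda}$ of its optimal value. It suffices to bound the optimal rows $w_c^*$.

Let $p_c(x)$ be the softmax probabilities at that optimum. Stationarity reads

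$$\lambda w_c^*=\mu_c-\frac1n\sum_{x\in S}p_c(x)h(x),\qquad\text{where}\quad\mu_c=\frac1n\sum_{x\in S:\ y(x)=c}h(x).$$

Summing over $c$ gives $\sum_cw_c^*=0$. Now subtract the equations for $c$ and $c'$ and pair the result with $w_c^*-w_{c'}^*$. The numbers $p_c(x)-p_{c'}(x)$ and $\langle w_c^*-w_{c'}^*,h(x)\rangle$ have the same sign, so $\lambda\|w_c^*-w_{c'}^*\|\le\|\mu_c-\mu_{c'}\|$. Averaging over $c'$ gives $\lambda\|w_c^*\|\le\max_{c'}\|\mu_c-\mu_{c'}\|$.

Each label occurs once in every row and column. Thus (A.5), (A.6) with $t=1$, Cauchy–Schwarz, and (D.1) give

$$\Big\|\mu_c-\frac{h(0)}Q\Big\|\le\frac{|n_c-\alpha Q|}{n}\,Dq^L+\frac{\sqrt{2n_c}}n\,q^L\le Cq^L\sqrt{\frac\ell{nQ}}.$$

The triangle inequality completes the proof. □

### D.2 Small training margins do not cluster

**Lemma D.2** (Comparison on a rectangle)**.** *Let $q\ge1$, $\|\theta\|\le q$, and $k=\min_ik_i$. Let $T_R$ be a target network whose widths are less than an integer $r\le k$. Then*

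$$\frac{|A_1(F_\theta)\cap R\cap S|}n\le C\Big[\lambda\|\vartheta_R\|^2+\Delta(\theta)+\lambda q^2\Big(\frac rk\Big)^{1/D}+\frac rk\,q^D\sqrt{\frac Qn}\Big].\tag{D.2}$$

*Proof.* We make room for $T_R$ in the architecture and add it to $F=F_\theta$. Put $\eta=\sqrt{r/k}$. By averaging, each hidden layer has $r$ neurons whose incoming and outgoing weights have total squared norm at most $\eta^2q^2$. Freeze these neurons at their values on the input $0$, working from layer $L$ down to layer $1$.

Measure a table $f$ by $(\sum_{x\in X}\|f(x)\|^2)^{1/2}$. By (A.5) and (A.6), freezing layer $i$ changes its responses by at most $\eta q^i\sqrt{2Q}$. The outgoing weights multiply this by at most $\eta q$, and each later layer by at most $q$. The final score map $\widetilde F$ therefore satisfies

$$\frac1n\sum_{x\in S}\|\widetilde F(x)-F(x)\|\le L\eta^2q^D\sqrt{2Q/n}.\tag{D.3}$$

The frozen neurons of layer $i$ send a constant vector $\nu_i$ to the next layer, and $\|\nu_i\|\le L\eta q^{i+1}$ by (A.5). Delete them, and put $\kappa=\eta^{1/D}q$. In one vacated position per layer, place a chain of neurons whose first bias and links all equal $\kappa$. Its $i$th neuron has value $\kappa^i$, so it can supply $\nu_i$ with weights of norm $\|\nu_i\|/\kappa^i\le L\kappa$. Place $T_R$ in the other vacated positions.

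This realizes $\widetilde F+T_R$ in $\mathcal A$ with squared norm at most $\|\theta\|^2+C\kappa^2+\|\vartheta_R\|^2$. By the definition of the gap,

$$\mathcal L_S(F)-\mathcal L_S(\widetilde F+T_R)\le\Delta(\theta)+\lambda\big(C\kappa^2+\|\vartheta_R\|^2\big).\tag{D.4}$$

The loss of $F$ at an input is $\log(1+u)$, where $u=\sum_{c\ne y}e^{F_c-F_y}$. Adding $T_R$ leaves $u$ unchanged off $R$ and divides it by at least $e$ on $R$. On $A_1(F)\cap R$ we have $u\ge1/e$, so the loss there falls by at least $\log\frac{1+e^{-1}}{1+e^{-2}}>\frac16$. Hence

$$\mathcal L_S(F)-\mathcal L_S(F+T_R)\ge\frac{|A_1(F)\cap R\cap S|}{6n}.$$

Cross-entropy is $\sqrt2$-Lipschitz in the scores, so (D.3) and (D.4) give (D.2). □

## E Exact Recovery and the Main Theorem

### E.1 Patching the group law

We apply the sparse correction of [2, Appendix I.6] to a target network.

**Lemma E.1** (Sparse errors are cheap to reproduce)**.** *Let $B:X\to G$ have error set $E$, and let $t\ge1$ be an integer. Suppose that $|E\cap R|\le tv$ for every rectangle $R$ of size $v$, and that $X$ has a target network $T_X$ of width at most $r$. Then $B$ is the prediction map of a depth-$D$ network with zero output bias and widths at most $r+24t$.*

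*Proof.* Regard $E$ as a bipartite graph on the rows and columns. Every nonempty induced subgraph has a vertex of degree at most $2t$. Remove such vertices one at a time, assigning each edge to the endpoint removed first, and number the edges assigned to each vertex. Grouping the edges by side and number partitions $E$ into at most $4t$ sets. Each set has at most one point per row, or at most one point per column.

Number the elements of $G$ by $1,\dots,Q$. Consider a set $\{(a,\phi(a)):a\in U\}$ of the first kind, carrying values $f(a)\in[0,Q]$. Off $U$, extend $f$ by zero and $\phi$ arbitrarily. With $u=Q(b-\phi(a))$, we have

$$\sigma(u+f(a))+\sigma(u-f(a))-2\sigma(u)=f(a)\,\mathbf 1_{\{b=\phi(a)\}},$$

because either $u=0$ or $|u|\ge Q$. Each argument is a function of $a$ plus a function of $b$, so these are first-layer neurons. Sets of the second kind are handled symmetrically.

Thus $24t$ first-layer neurons suffice to express both $\mathbf 1_E$ and $B\mathbf 1_E$ as linear combinations. These two tables are nonnegative, so two neurons carry them through each later hidden layer. Add to the $c$th score of $T_X$ a large multiple of

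$$(2cB-c^2)\mathbf 1_E=\big(B^2-(c-B)^2\big)\mathbf 1_E.$$

The unique winning class is then $B(x)$ on $E$, and $y(x)=B(x)$ off $E$. □

### E.2 Proof of Theorem 4.1

Put $m=Q^{7/8}/\ell$ and $k=\min_ik_i$, and abbreviate $A_\gamma=A_\gamma(F_\theta)$. Take $C_M$ from Corollary C.3(b). We prove (4.3), and we prove that if $k\ge m$, then

$$|A_0\cap R|\le Cmv\qquad\text{for every rectangle }R\text{ of size }v.\tag{E.1}$$

This suffices for (4.2). Indeed, (E.1), Lemma E.1, and Corollary C.3(b) realize $B_\theta$ with widths at most $C'm$, for a constant $C'\ge1$. If $k\ge C'm$, pad this realization with zero neurons. If $k<C'm$, the original network already has widths at most $C_{\mathrm w}C'm$.

For bounded $Q$, both (4.3) and (E.1) hold by increasing $C$. We therefore assume that $Q$ is large in terms of the fixed parameters. In particular, $\alpha\ge\alpha_0Q^{-\beta}/2$ and $\alpha Q\ge18\ell$.

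**The norm and the loss.** The scores $3\ell\,T_X$ have loss at most $Q^{-2}$. They are realized by multiplying every layer of $\vartheta_X$ by $(3\ell)^{1/D}$. By (4.1), $(Q^{-2}+\Delta(\theta))/\lambda\le Q^{2/D}$. Hence, whenever $T_X$ fits in the architecture,

$$2J(\theta)/\lambda\le(3\ell)^{2/D}\|\vartheta_X\|^2+2Q^{2/D}.$$

The network of Corollary C.3(b) always fits, and that of Corollary C.3(a) fits when $k\ge m$. Consequently,

$$\|\theta\|\le q,\qquad\mathcal L_S(F_\theta)\le\lambda q^2,\qquad\text{where}\quad q^2=\Lambda Q^{2/D}\ell^\rho.\tag{E.2}$$

Here we may always take $\Lambda=Q^{1/(24D)}$, and we may take $\Lambda$ to be a constant $\Lambda_0\ge1$ when $k\ge m$. Both choices have $1\le q\le Q$.

**The margin bound.** On the event (D.1), Lemma D.1 and (4.1) give $\max_c\|w_c\|\le s$, where

$$s^2=C\Big(\frac{q^{2L}\ell\,Q^{2\omega}}{\lambda_0^2\,nQ}+nQ^{2/D-9/4}\ell^{-\rho L-4}\Big).$$

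The two resulting pairs $(q,s)$ do not depend on $S$, $\mathcal A$, $\lambda$, or $\theta$. Apply Theorem 3.1 to both. Including (D.1), the total failure probability is at most $2Q^{-4}+2Q^{-5}\le Q^{-3}$. The rest of the proof is deterministic.

Consider the last term of (3.1). The second summand of $s^2$ contributes a constant times

$$\frac{\ell^2}\alpha\,q^{2L}\,nQ^{2/D-9/4}\ell^{-\rho L-4}=\Lambda^LQ^{7/4}\ell^{-2}=\Lambda^Lm^2.$$

Up to constants, powers of $\ell$, and a factor at most $\Lambda^{2D}$, the other three contributions are

$$Q^{3/2-1/(4D)+2(\beta+\omega)},\qquad Q^{13/8+\beta},\qquad Q^{1+\beta}.$$

All three exponents are strictly less than $7/4$, by the assumptions on $\omega$ and $\beta$. Therefore

$$|A_0\cap R|\le2Q^2\,\frac{|A_1\cap R\cap S|}n+Q^{3/4}v+C\Lambda^{2D}m^2.\tag{E.3}$$

**Generalization.** Take $\Lambda=Q^{1/(24D)}$ and $R=X$. Each point of $A_1$ has loss at least $\log(1+e^{-1})>1/4$. By (E.2) and $D\ge2$,

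$$\frac{|A_1\cap S|}n\le4\lambda_0q^2\le4Q^{-1/4+1/(8D)+1/(24D)}\le4Q^{-1/6}.$$

Also $\Lambda^{2D}m^2\le Q^{1/12+7/4}=Q^{2-1/6}$. Thus (E.3) gives $|A_0|\le CQ^{2-1/6}$. Dividing by $|X\setminus S|\ge(1-\alpha_0)Q^2$ proves (4.3).

**Sparsity on rectangles.** Let $k\ge m$, and take $\Lambda=\Lambda_0$. If $v<m$, then $|R|\le v^2\le mv$, so assume $v\ge m$. Apply Lemma D.2 to the target network of Corollary C.3(a), with $r=O(\ell^2)$. The first term of (D.2) is at most a constant times

$$\lambda_0(Qv)^{1/D}\ell^{\rho-2/D}=\frac{m^2}{Q^2}\Big(\frac vm\Big)^{1/D}\le\frac{mv}{Q^2}.$$

Up to constants and powers of $\ell$, the other three terms are at most

$$Q^{-1/2+1/(8D)},\qquad Q^{-1/4-3/(4D)},\qquad Q^{-3/8+\beta/2}.$$

Each exponent is strictly less than $-1/4$, so each term is $O(m^2/Q^2)$. Hence $|A_1\cap R\cap S|/n\le Cmv/Q^2$. Substitution in (E.3) gives (E.1) and completes the proof. □
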